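\documentclass{article}
\usepackage[top=3cm, bottom=3cm, left=3cm, right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Stackelberg exact controllability of nonlocal heat equations:\\
a plane condition in boxes and generic counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact controllability to trajectories, with one control or with a leader and a follower, for the heat equation with an integral term. No analyticity and no decay in time are imposed on the kernel. For time-independent kernels in a box, the answer depends on a geometric condition on two-dimensional planes. Suppose that every plane, reflected at the faces, meets the region of the leader; this is automatic in a rectangle. Then the Fattorini--Hautus test characterizes controllability by one control for all square integrable kernels, and it implies Stackelberg controllability when the follower's control is expensive enough. Suppose instead that some plane stays at a positive distance from the control regions; this is automatic for compactly contained regions in dimension at least three. Then a generic square integrable kernel passes the test, yet no nonzero state can be driven to zero in any time. Such kernels can be smooth and arbitrarily small. Finally, for a generic smooth time-dependent kernel, no nonzero state can be driven to zero, in any smooth bounded domain, as soon as some ball is free of controls.
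\end{abstract}

\textbf{2020} Mathematics Subject Classification. 35K05; 45K05; 49J20; 93B05; 93B07.

\section{Introduction}

Let $\Omega\subset\R^N$, $N\ge1$, be a smooth bounded connected open set or a box $\prod_{i=1}^N(0,L_i)$. Fix open subsets $\omega$, $\cO$, $\cO_d$ of $\Omega$ with $\omega\neq\emptyset$ and $\omega\cap\cO=\emptyset$. Given $T>0$, put $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. Our system is
\begin{equation}\label{eq}
\left\{\begin{array}{rcll}
\displaystyle y_t-\Delta y+\int_\Omega K(t,x,\theta)y(t,\theta)\,d\theta&=&f\chi_\omega+v\chi_{\cO}&\text{in }Q,\\
y&=&0&\text{on }\Sigma,\\
y(0,\cdot)&=&y^0&\text{in }\Omega,
\end{array}\right.
\end{equation}
with a real kernel $K$, a datum $y^0\in L^2(\Omega)$ and square integrable controls $f$, $v$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\Omega)$, and $A=-\Delta$ with Dirichlet conditions. The letter $K$ also stands for the integral operator; its adjoint $K^*$ has the kernel $K(t,\theta,x)$. Positive constants $c$, $C$ may change at each occurrence.

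Let $\bar y$ be the solution with $f=v=0$ and datum $\bar y^0\in L^2(\Omega)$. The Stackelberg strategy of Lions \cite{Lions} has two stages.
\begin{enumerate}
\item Given the leader $f$, a target $y_d$ and $\mu>0$, the follower chooses the minimizer $v=\hat v(f)$ of
\begin{equation}\label{J}
J(f;v)=\frac12\int_0^T\!\!\int_{\cO_d}|y-y_d|^2\,dx\,dt+\frac\mu2\int_0^T\!\!\int_{\cO}|v|^2\,dx\,dt.
\end{equation}
\item The leader is selected so that the state produced by $(f,\hat v(f))$ satisfies
\begin{equation}\label{goal}
y(T,\cdot)=\bar y(T,\cdot)\quad\text{in }\Omega.
\end{equation}
\end{enumerate}
For $\cO=\emptyset$ this is the usual null controllability problem for $y-\bar y$.

Carleman estimates do not absorb the integral term, and the available results restrict the kernel severely. For time-independent kernels, Fern\'andez-Cara, L\"u and Zuazua \cite{FLZ} proved null controllability when $K$ is analytic and its Fourier coefficients decay like $e^{-R\sqrt\lambda}$ with $R$ large. Systems are treated in \cite{LZ}, and one-dimensional kernels in separated variables in \cite{MT}. Analyticity can be replaced by the Fattorini--Hautus test
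\begin{equation}\tag{FH}\label{FH}
\lambda\in\mathbb C,\quad (A+K^*)h=\lambda h,\quad h=0\text{ in }\omega\qquad\Longrightarrow\qquad h=0;
\end{equation}
see Ervedoza, Le Balc'h and Tucsnak \cite{ELT} and the recent work of Olive \cite{Olive}, which keeps a weighted condition on the Fourier coefficients. The test is necessary, and an example of G\'erard \cite[Section 5]{BH} shows that it can fail. The question left by these works is whether anything more is needed for a kernel in $L^2(\Omega\times\Omega)$. Controllability for square integrable kernels is announced in \cite{Walton}, where it is described as a conjecture of Lissy and Zuazua.

For time-dependent kernels, Biccari and Hern\'andez-Santamar\'ia \cite{BH} assumed exponential decay at the ends of $(0,T)$. Djomegne and Kenne \cite{DK}, whose paper is our starting point, posed the Stackelberg problem for \eqref{eq} under an assumption of the same kind. An inequality between Carleman weights used in both papers is incorrect, as observed for \cite{BH} in \cite[Section 2.4]{CCEM}. We use none of their results.

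We show that for general kernels the answer depends on the geometry of the control regions, in contrast with the local heat equation.

\subsection{Main results}

Let $\Omega$ be a box and let $D\subset\Omega$ be open. Repeated reflections in the faces produce a periodic union of copies of $D$. Let $\widetilde D$ be the largest open subset of $\R^N$ contained in this union up to a null set. The \emph{plane condition} is
\begin{equation}\tag{P}\label{P}
\text{every two-dimensional affine plane of $\R^N$ meets $\widetilde\omega$.}
\end{equation}
It holds for every $\omega$ if $N\le2$. For $N=3$ it holds, for instance, for an arbitrarily thin tube around a main diagonal, because $\widetilde\omega$ then contains lines in three independent directions. Thus \eqref{P} is much weaker than the geometric control condition for waves \cite{BLR}, which concerns lines.

Our positive result also covers any $\Omega$ in which waves are observable, that is, for some $T_0>0$,
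\begin{equation}\tag{W}\label{W}
\|\nabla w(0)\|^2+\|w_t(0)\|^2\le C\int_0^{T_0}\!\!\int_\omega|w_t|^2\,dx\,dt\qquad\text{whenever }w_{tt}+Aw=0.
\end{equation}
Put $\varpi(t)=\exp\big((T-t)^{-4}\big)$. Let $\mathcal X$ be the Hilbert space of pairs $(z^0,z_d)$ with $z^0\in L^2(\Omega)$ and $\varpi z_d\in L^2((0,T)\times\cO_d)$.

\begin{theorem}\label{th1}
Assume that $\Omega$ is a box and \eqref{P} holds, or that \eqref{W} holds. Let $K\in L^2(\Omega\times\Omega)$ be independent of time and let $T>0$.
\begin{itemize}
\item[(i)] With $v=0$, the objective \eqref{goal} can be achieved for all $y^0,\bar y^0$ if and only if \eqref{FH} holds. Such kernels form a dense open subset of $L^2(\Omega\times\Omega)$.
\item[(ii)] For every $\mu>0$ there is a closed subspace $\mathcal X_\mu\subset\mathcal X$ of finite codimension with the following property. If $(y^0-\bar y^0,y_d-\bar y)\in\mathcal X_\mu$, then some leader $f$, together with $\hat v(f)$, achieves \eqref{goal}.
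\item[(iii)] If \eqref{FH} holds and $\mu$ is large enough, one can take $\mathcal X_\mu=\mathcal X$.
\end{itemize}
\end{theorem}

The hypothesis $\omega\cap\cO_d\ne\emptyset$ of \cite{DK} is not needed. Under \eqref{W}, part (i) is close to what compact perturbation of the wave equation \cite{FLZ,DO} and transmutation give. The main new case is \eqref{P}.

For the converse, let $\cD$ be the Fr\'echet space of kernels such that $\|K\|_j:=\|A_x^jA_\theta^jK\|_{L^2(\Omega\times\Omega)}$ is finite for all $j\ge0$. These kernels are $C^\infty$ up to the boundary. A set is \emph{residual} if it contains a countable intersection of dense open sets; in particular it is dense.

\begin{theorem}\label{th2}
Let $\Omega$ be a box, $N\ge3$, and assume that some affine plane lies at a positive distance from $\widetilde{\omega\cup\cO}$. In each of the spaces $L^2(\Omega\times\Omega)$ and $\cD$ there is a residual set of time-independent kernels that satisfy \eqref{FH} and have the following property. For every $T>0$, all data and all controls $f$, $v$, the equality \eqref{goal} implies $y\equiv\bar y$ in $Q$, and so $y^0=\bar y^0$.
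\end{theorem}

The hypothesis holds whenever $\omega\cup\cO$ is compactly contained in $\Omega$: take a plane in the hyperplane of a face. So, for one control in such a region, \eqref{FH} is sufficient in a square, while in a cube a generic kernel satisfies it and has no controllable state except $0$.

For time-dependent kernels no condition on lines or planes helps, even if $N=1$.

\begin{theorem}\label{th3}
Let $N\ge1$ and $T>0$, and assume that $\Omega\setminus(\omega\cup\cO)$ contains a ball. For every $K$ in a residual subset of $C^\infty([0,T]\times\overline\Omega\times\overline\Omega)$, all data and all controls $f$, $v$, the equality \eqref{goal} implies $y\equiv\bar y$ in $Q$.
\end{theorem}

Hence the decay assumed in \cite{BH,DK} cannot be replaced by smoothness and smallness, even if the two players cooperate.

\begin{remark}
The obstruction in Theorem \ref{th2} does not come from poorly observed eigenfunctions. In a box, the Schr\"odinger equation is exactly observable from any nonempty open set \cite{Jaffard,Komornik}. By Duhamel's formula this persists for small $K$. For the small kernels of Theorem \ref{th2}, all eigenfunctions of $A+K^*$ therefore satisfy $\|h\|\le C\|h\|_{L^2(\omega)}$.
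\end{remark}

\begin{remark}
For one control in a box, Theorems \ref{th1} and \ref{th2} leave open only the grazing case, where some planes miss $\widetilde\omega$ but all are at distance zero from it. With a follower, we also leave open the case where \eqref{P} fails but every plane is at distance zero from $\widetilde{\omega\cup\cO}$. The boundary follower and the semilinear systems of \cite{DK} are not treated.
\end{remark}

Planes appear because of M\"untz's condition. A closed line that avoids the controls carries wave packets with energies of order $n^2$, and $\sum n^{-2}<\infty$. A plane carries energies of order $n_1^2+n_2^2$, whose reciprocals are not summable. We show that a small kernel can link such packets into a single scalar moment problem.

Section \ref{s2} contains the proof of Theorem \ref{th1}: we characterize the follower, prove resolvent inequalities, and deduce observability. Theorem \ref{th2} is proved in Section \ref{s3} and Theorem \ref{th3} in Section \ref{s4}. Throughout, $z=y-\bar y$, $z^0=y^0-\bar y^0$ and $z_d=y_d-\bar y$. Then $z$ solves \eqref{eq} with datum $z^0$, and \eqref{goal} reads $z(T)=0$.

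\section{Exact controllability under the plane condition}\label{s2}

In this section the hypotheses of Theorem \ref{th1} are in force. We put $\varepsilon=1/\mu$. The value $\varepsilon=0$ is allowed and represents the problem with $v=0$.

\subsection{Characterization of the optimal control}

The functional $J(f;\cdot)$ is quadratic, continuous and strongly convex. Its unique minimizer is $\hat v=-\varepsilon p\chi_\cO$, where
\begin{equation}\label{opt}
\left\{\begin{array}{ll}
z_t+(A+K)z=f\chi_\omega-\varepsilon p\chi_\cO,& z(0)=z^0,\\
-p_t+(A+K^*)p=(z-z_d)\chi_{\cO_d},& p(T)=0.
\end{array}\right.
\end{equation}
The adjoint system is
\begin{equation}\label{adj}
-\rho_t+(A+K^*)\rho=\psi\chi_{\cO_d},\qquad \psi_t+(A+K)\psi=-\varepsilon\rho\chi_\cO,\qquad\psi(0)=0.
\end{equation}
For every $\rho^T\in L^2(\Omega)$ it has a solution on $[0,T]$ with $\rho(T)=\rho^T$. This is clear if $\varepsilon=0$. If $\varepsilon>0$, then \eqref{adj} is the optimality system of the strongly convex functional $v\mapsto J(0;v)+(z(T),\rho^T)$ with $z^0=0$, $z_d=0$. Differentiating $(z,\rho)-(p,\psi)$ gives
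\begin{equation}\label{dual}
(z(T),\rho^T)=(z^0,\rho(0))-\int_0^T\!\!\int_{\cO_d}z_d\psi\,dx\,dt+\int_0^T\!\!\int_\omega f\rho\,dx\,dt.
\end{equation}

On the complexified space $H=L^2(\Omega)^2$, we write the equations in \eqref{adj} as $U'=\cH U$, where $U=(\rho,\psi)$, $\cH=\cA+\cB$ and
\[
\cA U=(A\rho,-A\psi),\qquad \cB U=(K^*\rho-\psi\chi_{\cO_d},\,-K\psi-\varepsilon\rho\chi_\cO).
\]
The observation is $\cC U=\rho\chi_\omega$. The operator $\cA$ is self-adjoint and $\cB$ is bounded. All estimates below are uniform for $(K,\varepsilon)$ in a compact subset of $L^2(\Omega\times\Omega)\times[0,\infty)$.

Let $\Pi_\lambda$ be the spectral projection of $\cA$ on $(\lambda/2,\infty)$, $\lambda>0$, and let $\pi_1$ be the projection on the first factor of $H$. The range of $\Pi_\lambda$ lies in that factor. Since $K$ is compact,
\begin{equation}\label{high}
\lim_{\lambda\to\infty}\|\pi_1\cB\Pi_\lambda\|=0,\qquad\text{and also}\qquad \|(I-\Pi_\lambda)h\|\le\frac2\lambda\|(\cA-\lambda)h\|.
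\end{equation}

\subsection{Resolvent inequalities}

For a box, put $\Gamma=\prod2L_i\Z$, $\T=\R^N/\Gamma$ and $\Gamma^*=\prod(\pi/L_i)\Z$. By odd reflection, functions on $\Omega$ become functions on $\T$, with frequencies in $\Gamma^*$. We write $P_F$ for the orthogonal projection on a subspace $F\subset\R^N$. The next proof uses clusters of lattice points, as in \cite{Connes,Jaffard}, and averages over subtori, as in \cite{AM}.

\begin{proposition}\label{res}
There is a set $E\subset[0,\infty)$ with $0\in E$ and $\#(E\cap[0,X])\le C\sqrt X$ for $X\ge1$ such that, for all large $\lambda$ and all $h\in D(A)$,
\begin{equation}\label{R}
\|h\|\le\frac{C}{\sqrt{1+\dist(\lambda,E)}}\|(A-\lambda)h\|+C\|h\|_{L^2(\omega)}.
\end{equation}
\end{proposition}

\begin{proof}
Under \eqref{W}, apply that inequality and Duhamel's formula to $w=e^{it\sqrt\lambda}h$. This gives \eqref{R} with $E=\{0\}$.

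Assume \eqref{P}. Choose $a\in C(\T;[0,1])$ that is positive exactly on $\widetilde\omega$, and let
\[
\mathcal Z=\{\xi\in\Gamma^*:\ \big||\xi|^2-\lambda\big|\le\gamma\},\qquad\gamma\ge1.
\]
The part of $h$ with frequencies outside $\mathcal Z$ has norm at most $\gamma^{-1}\|(A-\lambda)h\|$. It is therefore enough to prove
\begin{equation}\label{shell}
\int_\T a|h|^2\ge c\int_\T|h|^2\qquad\text{for all $h$ with frequencies in }\mathcal Z,
\end{equation}
where $\gamma=\max\big(1,c'\sqrt{\dist(\lambda,E)}\big)$ and $c'>0$ is fixed.

\textbf{Step 1. Averages.} Call $F\subset\R^N$ rational if it is a subspace spanned by vectors of $\Gamma^*$. Let $a_F$ be the average of $a$ over the cosets of the subtorus with direction $F^\perp$. This operation keeps exactly the frequencies in $F$. By \eqref{P}, $\min a_F>0$ if $\dim F\le N-2$.

There is no sequence of distinct rational $F_n$ with $\min a_{F_n}\to0$. Otherwise, along a subsequence, each $\xi\in\Gamma^*$ is eventually in $F_n$ or eventually outside. Let $F$ be the span of the vectors of the first kind. Then $F\subset F_n$ for large $n$, so $\dim F\le N-2$. Also $a_{F_n}\to a_F$ uniformly, because this holds for trigonometric polynomials and averaging is a contraction. Hence $\min a_F=0$, a contradiction.

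Thus $a_F\ge c_1>0$ for all rational $F$ outside a finite family $\mathcal F$ consisting of $\R^N$ and of hyperplanes. Define
\[
E=\{|P_{F^\perp}\xi|^2:\ \xi\in\Gamma^*,\ F\in\mathcal F\}.
\]
Each $P_{F^\perp}\Gamma^*$ here is a lattice of rank at most one, so $E$ satisfies the counting bound.

\textbf{Step 2. Clusters.} Given $\eta>0$, approximate $a$ uniformly within $\eta$ by a real trigonometric polynomial whose frequencies have length at most $R$. Join two frequencies of $h$ if their distance is at most $R$. Let $S_\alpha$ be the connected components and $h=\sum h_\alpha$ the corresponding decomposition. The polynomial does not couple different components, so
\begin{equation}\label{split}
\int_\T a|h|^2\ge\sum_\alpha\int_\T a|h_\alpha|^2-2\eta\int_\T|h|^2,\qquad \int_\T a|h_\alpha|^2=\int_\T a_{F_\alpha}|h_\alpha|^2,
\end{equation}
where $F_\alpha=\operatorname{span}(S_\alpha-S_\alpha)$. Fix $\xi^0\in S_\alpha$. We claim that
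\begin{equation}\label{cluster}
|P_{F_\alpha}\xi|\le C_R\gamma\qquad\text{for all }\xi\in\mathcal Z\cap(\xi^0+F_\alpha).
\end{equation}
Suppose that $F$ is spanned by edges of $S_\alpha$ and $|P_F\xi^0|\le C_R\gamma$; this holds for $F=\{0\}$. For $\xi\in\mathcal Z\cap(\xi^0+F)$ we have $|P_F\xi|^2\le|P_F\xi^0|^2+2\gamma$, whence $|P_F\xi|+|\xi-\xi^0|\le C_R\gamma$. If $F\ne F_\alpha$, an edge leads from such a $\xi$ to $\xi+j$ with $j\notin F$. Since $\big|2\xi\cdot j+|j|^2\big|\le2\gamma$, we get $|\xi^0\cdot j|\le C_R\gamma$. For given $R$ there are finitely many possible pairs $(F,j)$, so $|P_{F+\R j}\xi^0|\le C_R\gamma$. After at most $N$ steps we obtain \eqref{cluster}.

\textbf{Step 3. Conclusion.} Take $\eta=c_1/4$. If some $F_\alpha$ belongs to $\mathcal F$, then \eqref{cluster} gives $\dist(\lambda,E)\le C\gamma^2$. For small $c'$ this is impossible when $\gamma>1$. In that case \eqref{shell} follows from \eqref{split}.

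Now let $\gamma=1$. Suppose first that the frequencies of $h$ lie in a translate of a hyperplane $F\in\mathcal F$, so that all $F_\alpha\subset F$. If no $F_\alpha$ equals $F$, then \eqref{split} applies as before. If one does, then by \eqref{cluster} the function $e^{-i\xi^0\cdot x}h$ belongs to a fixed finite-dimensional space of trigonometric polynomials, on which $\int_\T a|\cdot|^2$ is positive definite. So \eqref{shell} holds for all such $h$ with some constant $c_2\in(0,c_1]$.

For general $h$, repeat Step 2 with $\eta=c_2/4$. For large $\lambda$, \eqref{cluster} excludes $F_\alpha=\R^N$. Every $h_\alpha$ thus satisfies \eqref{shell} with the constant $c_2$, and \eqref{split} finishes the proof.
\end{proof}

\begin{lemma}\label{resH}
There is $c_0\in(0,1]$ such that, with $\gamma(\lambda)=c_0\sqrt{1+\dist(\lambda,E)}$, for all large $\lambda$,
\begin{equation}\label{RH}
\|h\|\le\gamma(\lambda)^{-1}\|(\cH-\lambda)h\|+C\|\cC h\|,\qquad h\in D(\cA).
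\end{equation}
Moreover, for large $\tau$ there is an integer $m\le C\tau^{3/4}$ such that any numbers $\nu_0\le\dots\le\nu_m$ in $[0,2\tau]$ satisfy $\nu_{i+1}-\nu_i\le\gamma(\nu_i)/8$ for some $i$.
\end{lemma}

\begin{proof}
Write $h=(h_1,h_2)$ and $r=(\cH-\lambda)h$. By \eqref{high},
\[
\|h_2\|\le\|(I-\Pi_\lambda)h\|\le\frac C\lambda(\|r\|+\|h\|),\qquad
\|(A-\lambda)h_1\|\le\|r\|+\|\pi_1\cB h\|\le C\|r\|+o(1)\|h\|.
\]
Apply \eqref{R} to $h_1$ and absorb the small terms to get \eqref{RH}.

The set $E$ cuts $[0,2\tau]$ into $O(\sqrt\tau)$ intervals $I$, and $\int_Id\lambda/\gamma\le C\sqrt{|I|}$. By the Cauchy--Schwarz inequality, $\int_0^{2\tau}d\lambda/\gamma\le C\tau^{3/4}$. Since $\gamma$ is $1$-Lipschitz, a gap $\nu_{i+1}-\nu_i>\gamma(\nu_i)/8$ contributes at least $1/9$ to this integral.
\end{proof}

\subsection{A weighted inequality for the adjoint system}

Duyckaerts and Miller \cite{DM} derive parabolic observability from resolvent inequalities in which $\gamma(\lambda)\to\infty$. Here $\gamma$ may return to $c_0$ infinitely often, and $\cH$ is not self-adjoint. We count dimensions instead.

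\begin{proposition}\label{weighted}
There is $t_0<T$ such that every solution $U\in C([0,T);H)$ of $U'=\cH U$ satisfies
\begin{equation}\label{main}
\|U\|_*:=\sup_{0\le t<T}\frac{\|U(t)\|}{\varpi(t)}\le\|\cC U\|_{L^2(Q)}+\max_{0\le t\le t_0}\|U(t)\|.
\end{equation}
\end{proposition}

\begin{proof}
For small $\eta>0$, the function $\|U(t)\|/\varpi(t+\eta)$ attains its maximum over $[0,T-\eta)$ at some $t_*$. It suffices to bound this maximum by the right side of \eqref{main} and let $\eta\to0$. The case $t_*\le t_0$ is clear. Suppose, for a contradiction, that $t_*>t_0$ and
\begin{equation}\label{contra}
\|\cC U\|_{L^2(Q)}<e^{-\delta^{-4}}\|U(t_*)\|,\qquad\delta=T-\eta-t_*.
\end{equation}
Put $\tau=4\delta^{-5}$, $s_0=\tau^{-2/9}$ and $q=\tau s_0=\tau^{7/9}$, and take $m$ from Lemma \ref{resH}. Below, $o(\cdot)$ refers to $t_0\to T$, which forces $\tau\to\infty$; it is uniform in $U$ and $\eta$. We have
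\[
s_0=o(\delta),\qquad m\log\tau=o(q),\qquad q=o(\delta^{-4}).
\]

\textbf{Step 1. Analyticity.} Let $V(s)=e^{-\tau s}U(t_*+s)/\|U(t_*)\|$. By maximality and Taylor's formula, $\|V(s)\|\le\exp(C\delta^{-6}s_0^2)=e^{o(q)}$ for $|s|\le s_0$. Extend $V$ by
\[
V(s+ir)=e^{ir(\cH-\tau)}V(s).
\]
The group appearing here has norm at most $e^{\|\cB\||r|}$. Testing against $D(\cA)$ shows that $V$ is holomorphic and $V^{(j)}=(\cH-\tau)^jV$. It is bounded by $e^{o(q)}$ in the disc of radius $s_0$.

A holomorphic function $G$ bounded by $M$ in the unit disc is bounded by $CM^{1-\vartheta}\|G\|_{L^2(-1,1)}^\vartheta$ in the disc of radius $1/2$, with universal $C$ and $\vartheta\in(0,1)$ (the two-constants theorem). By \eqref{contra}, $\|\cC V\|_{L^2(-s_0,s_0)}\le e^{q-\delta^{-4}}$. Hence $\|\cC V\|\le e^{-q}$ in the disc of radius $s_0/2$.

\textbf{Step 2. Admissible vectors.} Call a unit vector $h$ admissible if $h=\sum_{j\le m}c_jV^{(j)}(0)$ with $\sum|c_j|\le\tau^{2m+1}$. We claim that, uniformly over admissible $h$, $h'$,
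\begin{equation}\label{adm}
\|\cC h\|=o(1),\qquad\|(\cH-\tau)h\|=o(\tau),\qquad(\cB h,h')=o(1).
\end{equation}
Since $m\log\tau=o(q)$, Cauchy's inequalities give $\|\cC h\|\le e^{-q+o(q)}$. They also bound $\sum c_jV^{(j)}$ by $e^{o(q)}$ in the disc of radius $s_0/2$. Consequently
\[
n_j:=\|(\cH-\tau)^jh\|\le(2j/s_0)^je^{o(q)}\qquad(j\ge1).
\]
Since $\|\cH-\cH^*\|\le2\|\cB\|$, we have $n_j^2\le n_{j-1}(n_{j+1}+2\|\cB\|n_j)$. So the ratio $n_j/n_{j-1}$ decreases by at most $2\|\cB\|$ at each step. Fix $\kappa\in(0,1)$ and take $j=\lfloor\kappa q/12\rfloor=o(\tau)$. If $n_1\ge\kappa\tau$, then
\[
(\kappa\tau/2)^j\le n_j\le(\kappa\tau/6)^je^{o(q)},
\]
which is false for large $\tau$. This proves the second estimate in \eqref{adm}. By \eqref{high} we then have $\|(I-\Pi_\tau)h\|=o(1)$ and $\|\Pi_\tau\cB\Pi_\tau\|=o(1)$, and the third estimate follows.

\textbf{Step 3. Counting dimensions.} Apply the Arnoldi process to $h_0=V(0)$. Given orthonormal $h_0,\dots,h_n$, let $g_n$ be the component of $(\cH-\tau)h_n$ orthogonal to them. Stop if $n=m$ or $\|g_n\|\le c_0/8$. Otherwise put $h_{n+1}=g_n/\|g_n\|$.

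By induction, $h_n$ is a combination of $V(0),\dots,V^{(n)}(0)$ whose coefficients have $\ell^1$ norm at most $\tau^{2n}$. Indeed, $h_n$ is then admissible, so $\|(\cH-\tau)h_n\|\le\tau$, and one step multiplies the bound by at most $8(1+m\tau)/c_0\le\tau^2$.

Let $n$ be the final index, let $Y=\operatorname{span}(h_0,\dots,h_n)$, and let $P$ be the orthogonal projection on $Y$. All unit vectors of $Y$ are admissible, and
\[
(I-P)\cH h=(h,h_n)g_n\qquad(h\in Y).
\]
The operator $P\cA$ is self-adjoint on $Y$. By \eqref{adm}, its eigenvalues are $\tau+o(\tau)$. We can find one of them, $\lambda$, and a unit vector $h\in Y$ such that
\begin{equation}\label{quasi}
\|(P\cA-\lambda)h\|+\|(I-P)\cH h\|\le\gamma(\lambda)/8.
\end{equation}
If $\|g_n\|\le c_0/8$, any eigenvector will do. Otherwise $n=m$, and Lemma \ref{resH} gives two orthogonal eigenvectors with eigenvalues $\lambda$ and $\lambda'\in[\lambda,\lambda+\gamma(\lambda)/8]$. Take $h$ in their span and orthogonal to $h_n$.

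Finally,
\[
(\cH-\lambda)h=(P\cA-\lambda)h+(I-P)\cH h+P\cB h,
\]
and $\|P\cB h\|=o(1)$ by \eqref{adm}. So \eqref{RH} and \eqref{quasi} give $1\le1/8+o(1)$. This is a contradiction for $t_0$ close to $T$.
\end{proof}

\subsection{Observability and null controllability}

\begin{proof}[Proof of Theorem \ref{th1}]
\textbf{Step 1. Observability.} Let $\mathcal S$ be the space of real solutions $U\in C([0,T);H)$ of \eqref{adj} with $\cC U\in L^2(Q)$. By \eqref{main}, $\|U\|_*+\|\cC U\|_{L^2(Q)}$ is finite on $\mathcal S$, and it makes $\mathcal S$ a Banach space. Let $\cN(K,\varepsilon)=\{U\in\mathcal S:\cC U=0\}$.

A sequence of solutions bounded in $\|\cdot\|_*$ has a subsequence that converges in $C([0,T'];H)$ for every $T'<T$. This is parabolic smoothing, applied backward to $\rho$ and forward to $\psi$, which starts from $0$. The last term of \eqref{main} is therefore compact. By Peetre's lemma \cite[Lemma 1.12]{Olive}, $\cC:\mathcal S\to L^2(Q)$ has finite-dimensional kernel and closed range. Thus
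\begin{equation}\label{obs}
\inf_{U_0\in\cN(K,\varepsilon)}\|U-U_0\|_*\le C\|\cC U\|_{L^2(Q)},\qquad U\in\mathcal S.
\end{equation}

\textbf{Step 2. The leader.} For $(z^0,z_d)\in\mathcal X$, the form
\[
\Lambda(U)=(z^0,\rho(0))-\int_0^T\!\!\int_{\cO_d}z_d\psi\,dx\,dt
\]
satisfies $|\Lambda(U)|\le C\|(z^0,z_d)\|_{\mathcal X}\|U\|_*$. Let $\mathcal X_\mu$ consist of the pairs for which $\Lambda$ vanishes on $\cN(K,\varepsilon)$. For these, \eqref{obs} gives $|\Lambda(U)|\le C\|\cC U\|_{L^2(Q)}$. By the Riesz theorem there is $f\in L^2((0,T)\times\omega)$ with $\int_0^T\!\int_\omega f\rho=-\Lambda(U)$ on $\mathcal S$. By \eqref{dual}, $z(T)=0$. This proves (ii).

\textbf{Step 3. Removing the constraints.} Let $\varepsilon=0$. Then $\psi=0$ and $\rho$ is smooth in $t\in[0,T)$, so the finite-dimensional space $\cN(K,0)$ is invariant under $\partial_t$. If it is nonzero, its complexification contains a nonzero solution $e^{\lambda t}h$, and \eqref{FH} fails. Hence \eqref{FH} implies $\cN(K,0)=\{0\}$, and Step 2 gives controllability. Conversely, if $h$ violates \eqref{FH}, then $\int_\Omega z(T)h=e^{-\lambda T}\int_\Omega z^0h$ for all $f$, so controllability fails.

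The set of $(K,\varepsilon)$ with $\cN(K,\varepsilon)\ne\{0\}$ is closed. Indeed, let $(K_n,\varepsilon_n)\to(K,\varepsilon)$. The same $t_0$ works for all $n$. Normalize $U_n\in\cN(K_n,\varepsilon_n)$ by $\max_{[0,t_0]}\|U_n\|=1$. Then $\|U_n\|_*\le1$, and a subsequence converges to a nonzero element of $\cN(K,\varepsilon)$. This proves (iii) and the openness in (i).

Call a kernel \emph{elementary} if it is a finite linear combination of products of eigenfunctions of $A$. For such a kernel, $K^*h$ is real analytic in $\Omega$. So is every solution of $(A+K^*)h=\lambda h$, and hence \eqref{FH} holds. Elementary kernels are dense, which completes (i).
\end{proof}

\section{Lack of controllability when a plane avoids the controls}\label{s3}

We now assume the hypotheses of Theorem \ref{th2} and put $D=\omega\cup\cO$. We use the theorem on bounded moments of Mikusi\'nski and Ryll-Nardzewski.

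\begin{lemma}[\cite{MR}]\label{moments}
Let $\lambda_n>0$, $\lambda_{n+1}-\lambda_n\ge1$ and $\sum1/\lambda_n=\infty$. If $\varphi\in L^1(0,T)$ and the numbers $\int_0^Te^{\lambda_nt}\varphi(t)\,dt$ are bounded, then $\varphi=0$.
\end{lemma}

The conclusion persists if these numbers grow polynomially in $\lambda_n$. In that case $\int_\eta^Te^{\lambda_n(t-\eta)}\varphi\,dt$ is bounded for each $\eta\in(0,T)$.

\subsection{Wave packets carried by a plane}

\begin{lemma}\label{count}
Let $\Lambda$ be a lattice in a Euclidean plane, $Y\ge2$ and $\ell\ge1$. The number of pairs $(a,b)\in\Lambda^2$ with $|a|,|b|\le Y$ and $|a\cdot b|\le\ell$ is at most $C_\Lambda Y^2(\ell+\log Y)$.
\end{lemma}

\begin{proof}
There are $O(Y^2)$ pairs with $a=0$ or $b=0$. In the other pairs, $a$ and $b$ are positive multiples of primitive vectors $a'$ and $b'$, and by symmetry we may assume $|a'|\le|b'|$.

For fixed $a$, the vector $b$ lies in a convex set of area at most $4Y\ell/|a|$ that contains $0$. If the lattice points of this set are not collinear, triangulation shows that there are at most $CY\ell/|a|$ of them. If they are collinear, at most $2Y/|a'|$ of them satisfy $|b'|\ge|a'|$. It remains to note that $\sum_aY\ell/|a|\le CY^2\ell$ and $\sum_aY/|a'|\le\sum_{a'}Y^2/|a'|^2\le CY^2\log Y$.
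\end{proof}

\begin{proposition}\label{packets}
There is $C_1\ge1$ with the following property. For each $R\ge1$ there are eigenvalues $\lambda_1<\lambda_2<\cdots$ of $A$, with real normalized eigenfunctions $\phi_n$, such that
\begin{equation}\label{gaps}
\lambda_{n+1}-\lambda_n\ge R\log\lambda_{n+1},\qquad\sum_n1/\lambda_n=\infty.
\end{equation}
Moreover, for any integers $m_k\ge1$ there are real functions $u_k\in\bigcap_iD(A^i)$ that vanish in $D$ and satisfy
\begin{equation}\label{uk}
(u_k,\phi_n)=\delta_{kn},\qquad\|(A-\lambda_k)^iu_k\|\le C_1(C_1m_k^2)^i\quad(0\le i\le3m_k).
\end{equation}
Each $u_k$ is orthogonal to the eigenfunctions of $A$ with eigenvalue below $\lambda_k-C_1$.
\end{proposition}

\begin{proof}
The closure in $\T$ of the given plane is a coset of a subtorus of dimension at least two. It contains a coset $x_0+G$ of a two-dimensional subtorus, at distance at least $3r>0$ from $\widetilde D$. Let $F\subset\R^N$ be the direction of $G$. Then $\Lambda=P_F\Gamma^*$ is a lattice in $F$.

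\textbf{Step 1. The eigenvalues.} Let $Z$ be the set of $\xi\in\Gamma^*$ with no zero coordinate and with $|P_{F^\perp}\xi|\le C_2$. Here $C_2$ is so large that every point of $F$ is within distance $C_2$ of $Z$. Each $\xi\in Z$ gives a normalized eigenfunction $\phi_\xi=c\prod_i\sin(\xi_ix_i)$ with eigenvalue $|\xi|^2$. For large $X$, at least $cX$ points of $Z$ satisfy $X\le|\xi|^2<2X$.

Cut $[X,2X)$ into intervals of length between $\ell$ and $2\ell$, where $\ell=R\log(2X)$. Suppose that $|\xi|^2$ and $|\xi'|^2$ lie in the same interval. Then $a=P_F(\xi-\xi')$ and $b=P_F(\xi+\xi')$ satisfy $|a\cdot b|\le2\ell+C_2^2$. The map $P_F:Z\to\Lambda$ has fibres of bounded size. So Lemma \ref{count} bounds the number of such pairs $(\xi,\xi')$ by $CX\ell$. By the Cauchy--Schwarz inequality, at least $cX/\ell$ intervals are occupied.

Select one $\xi$ from every second occupied interval, for $X=4^j$ and all large $j$. The resulting numbers $\lambda_n=|\xi_n|^2$ satisfy \eqref{gaps}, since the $j$th block contributes at least $c/(Rj)$ to the series. We may assume that all gaps exceed $C_2^2$.

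Say that $n$ conflicts with $k\neq n$ if $P_F\sigma\xi_n=P_F\xi_k$ for some diagonal sign matrix $\sigma$. This forces $\lambda_n\ge\lambda_k-C_2^2$, hence $k<n$. The vectors $P_F\xi_k$ are distinct, so each $n$ conflicts with at most $2^N$ indices. Greedy colouring splits the indices into $2^N+1$ classes without conflicts. Keep a class on which $\sum1/\lambda_n$ diverges, and put $\phi_n=\phi_{\xi_n}$.

\textbf{Step 2. The packets.} Write $\xi=\xi_k$ and $m=m_k$. Convolve the indicator function of the $r/2$-neighbourhood of $x_0+G$ with $6m$ copies of a mollifier of radius $r/(12m)$. We obtain an Ehrenpreis cutoff $\beta$. It is $G$-invariant and supported within distance $r$ of $x_0+G$. Its integral is positive and independent of $m$, and $|\partial^\alpha\beta|\le(Cm)^{|\alpha|}$ for $|\alpha|\le6m$. For $a\in\R^N$, define
\[
w_a(x)=\sum_\sigma(\det\sigma)\,\beta(\sigma x-a)\,e^{i\xi\cdot\sigma x}.
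\]
This function is smooth, periodic and odd in each variable, so it lies in every $D(A^i)$. It vanishes in $D$ if $|a|\le r$. For a $G$-invariant function $\varphi$,
\[
(-\Delta-|\xi|^2)(\varphi e^{i\xi\cdot x})=e^{i\xi\cdot x}\big(-\Delta-2iP_{F^\perp}\xi\cdot\nabla\big)\varphi .
\]
Hence $w_a$ satisfies the inequalities in \eqref{uk}. Its frequencies lie in $\bigcup_\sigma\sigma(\xi+F^\perp)$. It is therefore orthogonal to $\phi_n$ for $n\ne k$, and to all eigenfunctions with eigenvalue below $\lambda_k-C_2^2$. Finally, with a constant $c_\Omega\neq0$,
\[
(w_a,\phi_k)=c_\Omega\sum_\sigma(\det\sigma)\,e^{i(\xi-\sigma\xi)\cdot a}\int_\T\beta(x)e^{i(\xi-\sigma\xi)\cdot x}\,dx.
\]
A term vanishes unless $\xi-\sigma\xi\in F^\perp$. In that case $|P_{F^\perp}\sigma\xi|=|P_{F^\perp}\xi|$, so $|\xi-\sigma\xi|\le2C_2$. Thus $(w_a,\phi_k)$ is a trigonometric polynomial in $a$ of bounded degree. Its constant term is $c_\Omega\int_\T\beta$, since $\xi$ has no zero coordinate. By equivalence of norms, $|(w_a,\phi_k)|\ge c$ for some $|a|\le r$. Take $u_k=\operatorname{Re}\big(w_a/(w_a,\phi_k)\big)$.
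\end{proof}

\subsection{Construction of the kernel}

\begin{proposition}\label{kernel}
Let $K_0$ be an elementary kernel, $j\ge0$ an integer and $\eta>0$. There is a real kernel $\Theta$ with $\|\Theta\|_j<\eta$ such that, for $K=K_0+\Theta$, every $T>0$ and all controls, $z(T)=0$ implies $z\equiv0$.
\end{proposition}

\begin{proof}
Put $\nu=4j+16$. Apply Proposition \ref{packets} with $R=64C_1\nu^2$ and $m_k=\lceil\nu\log\lambda_k\rceil$. By discarding initial terms, we make $\lambda_1$ as large, and $\sum\lambda_k^{-2}$ as small, as needed. Write
\[
L_k=A-\lambda_k,\qquad X_k=C_1m_k^2,\qquad d_{nk}=\lambda_n-\lambda_k.
\]
We seek functions $v_n$ that vanish in $D$ and for which $(A-\lambda_n)v_n$ is almost independent of $n$.

\textbf{Step 1. One packet.} Let $\mathcal I_k=\{n\ne k:|d_{nk}|\le eX_k\}$, and set
\[
p_k(s)=s\prod_{n\in\mathcal I_k}\Big(1-\frac s{d_{nk}}\Big),\qquad b_k=p_k(L_k)u_k.
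\]
Within distance $eX_k$ of $\lambda_k$, the gaps are at least $\frac R2\log\lambda_k$. Put $x=2X_k/(R\log\lambda_k)$ and $q=\lfloor ex\rfloor$. The choice of $R$ gives $8x\le\log\lambda_k$. Hence $\deg p_k\le1+2q\le m_k$ and
\begin{equation}\label{prod}
\prod_{n\in\mathcal I_k}\Big(1+\frac{X_k}{|d_{nk}|}\Big)\le\prod_{i=1}^q\Big(1+\frac xi\Big)^2\le\Big(\frac{(q+x)^q}{q!}\Big)^2\le e^{8x}\le\lambda_k.
\end{equation}

If $n\in\mathcal I_k\cup\{k\}$, then $p_{nk}(s)=p_k(s)/(s-d_{nk})$ is a polynomial. In this case set $v_{nk}=p_{nk}(L_k)u_k$ and $r_{nk}=0$. For the other $n$, set
\[
v_{nk}=-\sum_{i=0}^{m_k-1}d_{nk}^{-i-1}L_k^ib_k,\qquad r_{nk}=-d_{nk}^{-m_k}L_k^{m_k}b_k.
\]
Since $A-\lambda_n=L_k-d_{nk}$, in both cases
\begin{equation}\label{one}
(A-\lambda_n)v_{nk}=b_k+r_{nk}.
\end{equation}
Each $v_{nk}$ is a polynomial in $L_k$ applied to $u_k$, so it vanishes in $D$. The value of that polynomial at $0$ is $\delta_{nk}$. Therefore $(v_{nk},\phi_l)=\delta_{nk}\delta_{kl}$.

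By \eqref{uk} and \eqref{prod}, $\|b_k\|$ and $\|v_{nk}\|$ are at most $C_1X_k\lambda_k\le\lambda_k^2$. For $n\notin\mathcal I_k\cup\{k\}$ we have
\[
(X_k/|d_{nk}|)^{m_k}\le\max(\lambda_n,\lambda_k)^{-\nu/2}.
\]
Indeed, if $\lambda_n\le\lambda_k^2$, the left side is at most $e^{-m_k}\le\lambda_k^{-\nu}$. Otherwise $X_k/|d_{nk}|\le\lambda_n^{-1/2}$ and $m_k\ge\nu$. Since $j\le m_k$, we deduce from \eqref{uk} that
\begin{equation}\label{rnk}
\|A^jr_{nk}\|\le(2\lambda_k)^j\lambda_k^2\max(\lambda_n,\lambda_k)^{-2j-8}\le2^j\lambda_n^{-j-6}.
\end{equation}

\textbf{Step 2. Summation.} Define
\[
b=\sum_k\lambda_k^{-4}b_k,\qquad v_n=\sum_k\lambda_k^{-4}v_{nk},\qquad r_n=\sum_k\lambda_k^{-4}r_{nk}.
\]
These series converge in $L^2(\Omega)$. We have $v_n=0$ in $D$, $\|v_n\|\le1$ and $\|A^jr_n\|\le2^j\lambda_n^{-j-6}$. Since $A$ is closed, $v_n\in D(A)$ and
\begin{equation}\label{vn}
(A-\lambda_n)v_n=b+r_n,\qquad(v_n,\phi_l)=\lambda_n^{-4}\delta_{nl}.
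\end{equation}
For $\lambda_1$ large, the last assertion of Proposition \ref{packets} also gives $K_0^*v_n=0$.

Split the indices into sets $\mathcal J_0,\mathcal J_1,\dots$, on each of which $\sum1/\lambda_n$ diverges. Let $(e_i)_{i\ge1}$ be a real orthonormal basis of eigenfunctions of $A$. Put $g_n=0$ for $n\in\mathcal J_0$, and $g_n=\lambda_n^{-j-6}A^{-j}e_i$ for $n\in\mathcal J_i$, $i\ge1$. Define
\[
\Theta(x,\theta)=\sum_n\lambda_n^4\,\phi_n(x)\,(g_n-r_n)(\theta).
\]
Then $\|\Theta\|_j\le(1+2^j)\sum\lambda_n^{-2}<\eta$. By \eqref{vn}, $\Theta^*v_n=g_n-r_n$, so that
\begin{equation}\label{exact}
(A+K^*-\lambda_n)v_n=b+g_n\qquad\text{for all }n.
\end{equation}

\textbf{Step 3. The moment problem.} Suppose that $z(T)=0$. Test the equation against $e^{\lambda_nt}v_n$. The controls disappear because $v_n=0$ in $D$, and \eqref{exact} gives
\[
\int_0^Te^{\lambda_nt}(z(t),b+g_n)\,dt=(z^0,v_n).
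\]
The right side is bounded. Lemma \ref{moments}, applied on $\mathcal J_0$, shows that $(z(t),b)\equiv0$. On $\mathcal J_i$ we then get $\int_0^Te^{\lambda_nt}(z(t),e_i)\,dt=O(\lambda_n^{j+6})$. Hence $(z(t),e_i)\equiv0$ for every $i\ge1$.
\end{proof}

\subsection{Generic kernels}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $\mathcal G_n$ be the set of kernels for which some $z^0$ with $\|z^0\|\le n$ and $\|A^{-1}z^0\|\ge1/n$ is driven to zero at time $n$ by controls of norm at most $n$. This set is closed in $L^2(\Omega\times\Omega)$. To see this, take weak limits of the data and controls, and use that $A^{-1}$ is compact and that the solution operator is norm continuous in $K$.

The kernel $K_0+\Theta$ of Proposition \ref{kernel} is not in $\mathcal G_n$. The partial sums of its Fourier series belong to $\cD$ and converge to it in $\|\cdot\|_j$, so they are eventually outside $\mathcal G_n$ as well. Elementary kernels are dense, and $j$ and $\eta$ are arbitrary. Thus $\mathcal G_n$ is nowhere dense in both spaces.

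If $K\notin\bigcup_n\mathcal G_n$, then $z(T)=0$ implies $z^0=0$, because controls can be extended by zero after $T$. By invariance under time translation, it implies $z(t)=0$ for all $t$.

The kernels for which \eqref{FH} fails with some $|\lambda|\le n$ also form a closed set, by compactness of $A^{-1}$. This set contains no elementary kernel, by the analyticity argument at the end of Section \ref{s2}. So it is nowhere dense, and Baire's theorem concludes the proof.
\end{proof}

\begin{remark}
The insufficiency of \eqref{FH} is not caused by corners. Let $\Omega$ be a disc, $\overline\omega\subset\Omega$ and $v=0$. Whispering gallery eigenfunctions are exponentially small on compact subsets of $\Omega$ \cite{NG}. Cutting them off gives unit vectors $u_n\rightharpoonup0$ that vanish in $\omega$, with $\|(A-\lambda_n)u_n\|\to0$. For any $K$, put $r_n=(A+K^*-\lambda_n)u_n$. The kernels $K(x,\theta)-u_n(x)r_n(\theta)$ tend to $K$ in $L^2$ and violate \eqref{FH}. Hence, for each integer $l$, the closed set of kernels that are null controllable in time $l$ with cost at most $l$ is nowhere dense. A generic $L^2$ kernel on the disc thus satisfies \eqref{FH} and is not null controllable in any time.
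\end{remark}

\section{Lack of controllability with time-dependent kernels}\label{s4}

We build an adjoint state that stays in a ball by passing from one Gaussian packet to the next. Passing successively between modes is the device behind the counterexamples to unique continuation in \cite{Miller,Meshkov}. The error is removed by a rank-one kernel, as in G\'erard's example. Let $B$ be a ball in $\Omega\setminus(\omega\cup\cO)$.

\begin{proposition}\label{relay}
Let $K_0(t,x,\theta)$ be a polynomial, $g\in C_c^\infty(Q)$, $k\ge0$ and $\eta>0$. There are a smooth kernel $\Theta$ and $\rho\in C_c^\infty([0,T]\times B)$ such that
\[
\|\Theta\|_{C^k}<\eta,\qquad\|\rho(0)\|<\eta,\qquad-\rho_t-\Delta\rho+(K_0+\Theta)^*\rho=g\ \text{ in }Q.
\]
\end{proposition}

\begin{proof}
We may assume that $B$ has centre $0$ and radius $2r$. Fix a radial $\chi\in C_c^\infty(B)$ equal to $1$ for $|x|\le r$. We shall choose $\kappa>0$ small and then an integer $J$ large. For $j\ge J$, put
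\[
\xi_j=8^j,\qquad\delta_j=\kappa/j,\qquad a_j=\xi_j\delta_j,\qquad t_J=0,\quad t_{j+1}=t_j+\delta_j.
\]
Since $\sum\delta_j=\infty$, all the sums below are finite on $[0,T]$.

\textbf{Step 1. The packets.} On $I_j=[t_j-2/\xi_j,\,t_{j+1}+2/\xi_{j+1}]$, let $s=t_{j+1}+\delta_j-t$, so that $s\in[\delta_j/2,3\delta_j]$. Define
\[
m_j(t)=c_js^{-N/2}e^{a_j^2/s},\qquad w_j(t,x)=e^{-|x|^2/(4s)}\cos\Big(\frac{a_jx_1}s-\frac{j\pi}2\Big).
\]
The product $m_jw_j$ is a multiple of the real or imaginary part of the heat kernel at time $s$ centred at $(2ia_j,0,\dots,0)$. Hence $(\partial_t+\Delta)(m_jw_j)=0$. Fix $c_j>0$ by $m_J(0)=1/J$ and $m_{j+1}(t_{j+1})=m_j(t_{j+1})$. For $J$ large,
\begin{equation}\label{rates}
\frac{\xi_j^2}9\le\frac{m_j'}{m_j}\le5\xi_j^2\ \text{ on }I_j,\qquad
2\xi_j^2\le\Big(\log\frac{m_{j+1}}{m_j}\Big)'\le5\xi_{j+1}^2\ \text{ on }I_j\cap I_{j+1}.
\end{equation}
Also $\|\chi w_j\|^2\ge c\delta_j^{N/2}\ge1/\xi_j$, and $(\chi w_j,\chi w_{j+1})=0$ by parity in $x_1$.

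\textbf{Step 2. The kernel.} Let $\zeta$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
\begin{align*}
\alpha_j(t)&=\zeta\big(2+\xi_j(t-t_j)\big)\,\zeta\big(2-\xi_{j+1}(t-t_{j+1})\big),\\
\beta_j(t)&=\zeta\big(1+\xi_j^2(t-t_j)\big)-\zeta\big(1+\xi_{j+1}^2(t-t_{j+1})\big).
\end{align*}
Then $\alpha_j$ is supported in $I_j$, $\beta_j$ is supported in $I_j'=[t_j-\xi_j^{-2},t_{j+1}]$, and $\sum\beta_j=1$ on $[0,\infty)$. On $I_j'$ we have $\alpha_j=1$, and $\alpha_i=0$ for $|i-j|\ge2$. Therefore the functions
\[
\rho=\sum_j\alpha_jm_j\chi w_j,\qquad\sigma=\sum_j\frac{\beta_j\,\chi w_j}{m_j\|\chi w_j\|^2}
\]
satisfy $(\rho(t),\sigma(t))=1$ and $\|\rho(0)\|\le C/J$. Set
\[
F=g+\rho_t+\Delta\rho-K_0^*\rho,\qquad\Theta(t,x,\theta)=\sigma(t,x)F(t,\theta).
\]
Then $\Theta^*\rho=F$, which is the required equation.

\textbf{Step 3. Estimates.} On $I_j'$,
\begin{equation}\label{F}
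\frac F{m_j}=\frac g{m_j}+\sum_{|i-j|\le1}\frac{m_i}{m_j}\big(\alpha_i'\chi w_i+\alpha_iR_i\big),\qquad R_i=[\Delta,\chi]w_i-K_0^*(\chi w_i).
\end{equation}
For $J$ large we have $1/\delta_j\le\xi_j$. So each derivative of the factors in \eqref{F}, or of $\beta_j\chi w_j/\|\chi w_j\|^2$, costs at most a fixed power of $\xi_j$. Below, $p$ denotes exponents that depend on $k$, $N$, $K_0$, but not on $\kappa$ or $J$.

The commutator is supported in $|x|\ge r$, where $e^{-|x|^2/(4s)}\le e^{-r^2/(12\delta_i)}$. The function $K_0^*(\chi w_i)$ is a combination of finitely many moments of $\chi w_i$, with polynomial coefficients. The moments of $w_i$ over $\R^N$ carry the factor $e^{-a_i^2/s}\le e^{-\xi_i^2\delta_i/3}$, and those of $(1-\chi)w_i$ are Gaussian tails. Hence
\[
\|R_i\|_{C^k}\le C\xi_i^pe^{-r^2/(13\delta_i)}.
\]
By \eqref{rates}, $m_i/m_j\le e^5$ on $I_j'\cap I_i$, and $m_i/m_j\le e^{-\xi_j/32}$ at the points of $I_j'$ in the support of $\alpha_i'$. For $J$ large, $g$ vanishes on $I_J'$. For $j>J$ we have, on $I_j'$,
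\[
m_j\ge e^{-5}J^{-1}\exp(\xi_{j-1}^2\delta_{j-1}/9)\ge e^{\xi_j}.
\]
At most two of the $\beta_j$ overlap at any time. Consequently
\[
\|\Theta\|_{C^k}\le C\sup_{j\ge J}8^{pj}\Big(e^{-r^2(j-1)/(13\kappa)}+e^{-\xi_j/32}\Big).
\]
Choose $\kappa$ with $r^2/(13\kappa)>p\log8$. The right side then tends to $0$ as $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Let $g$ range over a countable subset of $C_c^\infty(Q)$ that is dense in $L^2(Q)$. Let $\mathcal U_{g,n}$ be the set of kernels for which some $\rho\in C_c^\infty([0,T]\times B)$ satisfies
\[
\|\rho(0)\|+\|-\rho_t-\Delta\rho+K^*\rho-g\|_{L^2(Q)}<1/n.
\]
This set is open. It is dense by Proposition \ref{relay} and the density of polynomials. Suppose that $K$ lies in all the $\mathcal U_{g,n}$ and that $z(T)=0$. The controls vanish in $B$, so
\[
\int_Qz\,(-\rho_t-\Delta\rho+K^*\rho)\,dx\,dt=(z^0,\rho(0)).
\]
It follows that $\big|\int_Qzg\,dx\,dt\big|\le(\|z^0\|+\|z\|_{L^2(Q)})/n$ for all $g$ and $n$. Hence $z\equiv0$.
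\end{proof}

\begin{thebibliography}{99}
\bibitem{AM} N. Anantharaman, F. Maci\`a, Semiclassical measures for the Schr\"odinger equation on the torus, \emph{J. Eur. Math. Soc.} 16 (2014), 1253--1288.
\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.
\bibitem{BH} U. Biccari, V. Hern\'andez-Santamar\'ia, Null controllability of linear and semilinear nonlocal heat equations with integral kernel, arXiv:1711.04690.
\bibitem{CCEM} D. Cardona, S. E. Chorfi, F. Et-tahri, L. Maniar, Controllability of nonlocal partial differential equations, arXiv:2610.38933.
\bibitem{Connes} B. Connes, Sur les coefficients des s\'eries trigonom\'etriques convergentes sph\'eriquement, \emph{C. R. Acad. Sci. Paris S\'er. A} 283 (1976), 159--161.
\bibitem{DK} L. Djomegne, C. Kenne, Stackelberg exact controllability of a class of nonlocal parabolic equations, arXiv:2302.02238.
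\bibitem{DO} M. Duprez, G. Olive, Compact perturbations of controlled systems, \emph{Math. Control Relat. Fields} 8 (2018), 397--410.
\bibitem{DM} T. Duyckaerts, L. Miller, Resolvent conditions for the control of parabolic equations, \emph{J. Funct. Anal.} 263 (2012), 3641--3673.
\bibitem{ELT} S. Ervedoza, K. Le Balc'h, M. Tucsnak, Reachability results for perturbed heat equations, \emph{J. Funct. Anal.} 283 (2022), 109666.
\bibitem{FLZ} E. Fern\'andez-Cara, Q. L\"u, E. Zuazua, Null controllability of linear heat and wave equations with nonlocal spatial terms, \emph{SIAM J. Control Optim.} 54 (2016), 2009--2019.
\bibitem{Jaffard} S. Jaffard, Contr\^ole interne exact des vibrations d'une plaque rectangulaire, \emph{Portugal. Math.} 47 (1990), 423--429.
\bibitem{Komornik} V. Komornik, On the exact internal controllability of a Petrowsky system, \emph{J. Math. Pures Appl.} 71 (1992), 331--342.
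\bibitem{Lions} J.-L. Lions, Some remarks on Stackelberg's optimization, \emph{Math. Models Methods Appl. Sci.} 4 (1994), 477--487.
\bibitem{LZ} P. Lissy, E. Zuazua, Internal controllability for parabolic systems involving analytic non-local terms, \emph{Chinese Ann. Math. Ser. B} 39 (2018), 281--296.
\bibitem{Meshkov} V. Z. Meshkov, On the possible rate of decay at infinity of solutions of second order partial differential equations, \emph{Math. USSR Sb.} 72 (1992), 343--361.
\bibitem{MT} S. Micu, T. Takahashi, Local controllability to stationary trajectories of a Burgers equation with nonlocal viscosity, \emph{J. Differential Equations} 264 (2018), 3664--3703.
\bibitem{MR} J. G.-Mikusi\'nski, C. Ryll-Nardzewski, A theorem on bounded moments, \emph{Studia Math.} 13 (1953), 51--55.
\bibitem{Miller} K. Miller, Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients, \emph{Arch. Rational Mech. Anal.} 54 (1974), 105--117.
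\bibitem{NG} B.-T. Nguyen, D. S. Grebenkov, Localization of Laplacian eigenfunctions in circular, spherical, and elliptical domains, \emph{SIAM J. Appl. Math.} 73 (2013), 780--803.
\bibitem{Olive} G. Olive, Compactness-uniqueness method for null controllability, arXiv:2611.14790.
\bibitem{Walton} S. Walton, Null-controllability of a non-local heat equation, arXiv:2111.09965.
\end{thebibliography}

\end{document}
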